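# Cube-Root Asymptotics and Second-Order Efficiency of Cross-Validation Model Averaging for Generalized Functional Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asymptotic optimality does not say what estimated model averaging weights look like, what estimating them costs, or which optimal criterion to use. We answer these questions for leave-one-out averaging of nested principal component fits in the generalized functional linear model. We assume Gaussian curves with polynomially decaying, separated eigenvalues, a canonical link, and a signal whose $j$th component has variance proportional to $j^{-b}$, $b>3$, possibly times i.i.d. random factors. The candidates are all truncation levels in a polynomial range that contains the optimal order $N\asymp n^{1/b}$ and ends below $n^{1/3}$. The cumulative weights converge at rate $N^{-1/3}$ to a Chernoff limit. Among candidates of size comparable to $N$, the number with positive weight is asymptotically an explicit multiple of $N^{1/3}$. The loss ratio exceeds one by an explicit multiple of $N^{-2/3}$. For Gaussian random coefficients we find the smallest constant that any data-driven weights can achieve. Ordinary cross-validation misses it, while cross-validation with equal weights inside groups of adjacent models attains it.

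**Keywords:** generalized functional linear model; cross-validation; model averaging; Chernoff distribution; second-order efficiency

## 1. Introduction

A generalized functional linear model relates a scalar response to a curve through a link function. It is usually fitted on the first few functional principal components. Zhang and Zou (2020) avoided choosing their number by averaging the linear predictors of nested fits, with weights that minimize the leave-one-out squared error. They proved asymptotic optimality: the loss, divided by the smallest loss over all weights, tends to one. Their proof treats a fixed number of candidates, assumes stability of the leave-one-out fits, and requires approximation error to dominate estimation error.

Asymptotic optimality is the standard guarantee in this literature (Hansen 2007; Hansen and Racine 2012; Ando and Li 2017; Yu et al. 2024). Many criteria share it, so it cannot rank them. For linear estimators there are also risk bounds and worst-case rates (Bellec 2018; Peng et al. 2025; Peng 2026), and comparisons of the averaging and selection oracles (Peng and Yang 2022; Cui and Yang 2026). These results do not give the exact cost of estimating the weights for a given signal.

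Less is known about the weights themselves. The limit laws of Hjort and Claeskens (2003), Liu (2015) and Zhang and Liu (2019) concern a fixed list that contains a correct model. Feng et al. (2020) pointed out that Mallows weights are sparse. We know of no limit law, count of active models, or exact second-order loss for a growing list of misspecified candidates, even in linear regression. For a single smoothing parameter, such a theory was developed by Härdle et al. (1988) and Hall and Johnstone (1992).

This article gives the corresponding theory for model averaging. The setting has Gaussian curves, a canonical link, power-law coefficients and fewer than $n^{1/3}$ estimated principal components (Conditions 1–4). With $N$ the effective dimension, there are three results.

1. We find the local limit of the weights. In any range $[t_1N,t_2N]$, the number of candidates with positive weight is asymptotically an explicit multiple of $N^{1/3}$.
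2. We show that the loss ratio is $1+\{C+o_p(1)\}N^{-2/3}$ and compute $C$. For Gaussian random coefficients and a nonlinear link, cross-validating the deviance gives a strictly smaller constant than cross-validating the squared error, although the loss is squared error.
3. For Gaussian random coefficients we find the smallest possible $C$. Neither criterion attains it on the full simplex. Both attain it when adjacent models are grouped and weighted equally within groups.

The closest earlier work connects nested least squares averaging with isotonic regression (Beran and Dümbgen 1998; Chen et al. 2023). That algebraic connection does not hold for leave-one-out likelihood fits inside a link. We prove that it holds approximately, with an error in the gradient that tends to zero without any normalization. This precision is what allows active models to be counted. The isotonic analysis draws on Prakasa Rao (1969), Groeneboom (1989, 2011), Meyer and Woodroofe (2000), who studied the number of jumps in Gaussian isotonic regression, and Durot (2007), who used strong approximation for global errors.

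Section 2 defines the estimators, Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Model Averaging for Generalized Functional Linear Model

### 2.1. The Generalized Functional Linear Model

The curves $X_i=\sum_{j\ge1}\sqrt{\lambda_j}z_{ij}\rho_j$, $i=1,\dots,n$, are independent, and the $\rho_j$ are orthonormal in $L^2(T)$. Let $\beta=\sum_j\beta_j\rho_j$ and
$$\eta_i=\alpha+\int_T\beta(t)X_i(t)\,dt .$$
Given $\beta$ and the curves, the responses are independent, and $y_i$ has density $\exp\{y\eta_i-\Psi(\eta_i)\}$ with respect to a fixed measure. Its mean is $\mu_i=g(\eta_i)$, where $g=\Psi'$.

### 2.2. Model Averaging Estimation

Let $(\hat\lambda_j,\hat\rho_j)$ be the eigenpairs of $\hat\Gamma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. For $p_0\le m\le p$, candidate $m$ is the maximum likelihood fit on an intercept and the first $m$ sample scores. Let $\hat\eta_{i,m}$ be its linear predictor for subject $i$, and let $\tilde\eta_{i,m}$ be the predictor when the coefficients are fitted without that subject. As in Zhang and Zou (2020), the scores are computed once. All these fits exist with probability tending to one (Lemma A3); otherwise the estimators may be defined arbitrarily.

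Let $H_n$ be the simplex of weights $w=(w_{p_0},\dots,w_p)$, and put $\hat\eta_i(w)=\sum_mw_m\hat\eta_{i,m}$ and $\tilde\eta_i(w)=\sum_mw_m\tilde\eta_{i,m}$. The loss is
$$L_n(w)=\sum_{i=1}^n\{\mu_i-g(\hat\eta_i(w))\}^2 .$$
We consider the squared error criterion of Zhang and Zou (2020) and the deviance criterion:
$$CV_1(w)=\sum_i\{y_i-g(\tilde\eta_i(w))\}^2,\qquad CV_0(w)=2\sum_i\{\Psi(\tilde\eta_i(w))-y_i\tilde\eta_i(w)\}.$$
Fix $q\in\{0,1\}$ and let $\hat w$ be any minimizer of $CV_q$ over $H_n$.

For the grouped version, let $\{p_0\}$ and $\{p\}$ be groups. Split the remaining levels into intervals so that the interval starting at $l$ has between $l^{4/5}$ and $3l^{4/5}$ members. Let $H_n^G\subset H_n$ consist of the weights that are constant on each group, and let $\hat w^G$ minimize $CV_q$ over $H_n^G$.

## 3. Asymptotic Properties for Model Averaging Estimator

### 3.1. Notations and Conditions

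**Condition 1.** *$\Psi$ is finite on $\mathbb R$, $g'>0$, and $\sup|g^{(k)}|/g'<\infty$ for every $k\ge2$.*

**Condition 2.** *The $z_{ij}$ are independent $N(0,1)$. For some $a>1$ and $C<\infty$, $\lambda_j\le Cj^{-a}$ and $\lambda_j-\lambda_{j+1}\ge j^{-a-1}/C$.*

**Condition 3.** *$\sqrt{\lambda_j}\beta_j=c_0j^{-b/2}\zeta_j$, with $c_0>0$ and $b>\max(3,a+1)$. The $\zeta_j$ are i.i.d., sub-Gaussian and independent of the curves, with $\mathbf E\zeta_j^2=1$ and $\mathbf E\zeta_j^4=\kappa$.*

**Condition 4.** *For some $\varepsilon_0>0$, $n^{\varepsilon_0}\le p_0\le n^{1/b-\varepsilon_0}$ and $n^{1/b+\varepsilon_0}\le p\le n^{1/3-\varepsilon_0}$.*

Condition 1 holds for logistic, Poisson and Gaussian regression. The eigenvalue spacing in Condition 2 follows Hall and Horowitz (2007).

Condition 3 allows $\zeta_j\equiv1$. Since the signs of the $\rho_j$ are arbitrary, it covers every fixed slope with $\lambda_j\beta_j^2=c_0^2j^{-b}$. The coefficient pattern in Case 4 of Zhang and Zou (2020), continued to infinity, has $a=2$ and $b=6$. When the $\zeta_j$ are random, probabilities include their draw.

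Condition 4 makes the candidates straddle the best truncation level. Bias and variance are then balanced at the optimum. No stability condition on the leave-one-out fits is assumed.

Put $\sigma^2=\sum_j\lambda_j\beta_j^2$ and $I_k=\mathbf E\{g'(\eta_1)^k\mid\beta\}$. The $I_k$ depend on $\beta$ only through $\sigma$. Define
$$N=(nc_0^2I_1)^{1/b},\qquad \nu_q=I_1I_{2q+1}/I_{q+1}^2-1 .$$
Then $\nu_0=0$, and $\nu_1>0$ unless $g$ is linear. For $t>0$ let
$$\gamma(t)=\frac1{1+t^b},\qquad \omega(t)=1+t^{-b},\qquad D(t)=\frac{\omega(t)|\gamma'(t)|}{2}=\frac{b\gamma(t)}{2t},$$
$$v_\times=(\kappa-3)\gamma^2,\qquad v=2+\nu_q\omega+v_\times,\qquad v_0=t^{-b}+v_\times .$$

Let $\mathbb B$ be a two-sided Brownian motion and $Y(s)=\mathbb B(s)-s^2$. Write $\mathbb M$ for the maximum of $Y$, $\mathbb V$ for its location, and $\hat Y$ for the least concave majorant. We use the following facts (Groeneboom 1989, 2011). The variable $\mathbb V$ has Chernoff's distribution, with $\mathbf P(|\mathbb V|>x)\le Ce^{-cx^3}$. The function $\hat Y$ is piecewise linear, and its vertices form a stationary point process of intensity
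$$\mathsf k=8\,\mathbf E\mathbb V^2=\tfrac83\,\mathbf E\mathbb M\approx2.108 .$$

### 3.2. Main Results

**Theorem 1.** *Assume Conditions 1–4.*

*(i) Fix $t>0$, evaluate $\gamma,\omega,D,v$ at $t$, and let $\ell=(N\sqrt v/D)^{2/3}$. The finite-dimensional distributions of*
$$s\mapsto\omega\Big(\frac N{vD}\Big)^{1/3}\Big(\sum_{m\ge tN+s\ell}\hat w_m-\gamma\Big)$$
*converge to those of $\hat Y'(s)$. At $s=0$ the limit is distributed as $2\mathbb V$.*

*(ii) For fixed $0<t_1<t_2<\infty$,*
$$N^{-1/3}\,\#\{m\in[t_1N,t_2N]:\hat w_m>0\}\xrightarrow{p}\mathsf k\int_{t_1}^{t_2}\Big(\frac{D^2}{v}\Big)^{1/3}dt .$$

**Proof.** See Appendix B. □

Define the regret $\operatorname{Reg}_n(w)=(I_1/I_2)\{L_n(w)-\inf_{H_n}L_n\}$ and the finite constants
$$C_0=\frac{3\mathsf k}2\int_0^\infty\frac{(Dv_0)^{2/3}}{\omega}\,dt,\qquad C_1=\frac{\mathsf k}2\int_0^\infty\Big(\frac{D^2}{v}\Big)^{1/3}\frac{v-4v_\times}{\omega}\,dt .$$

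**Theorem 2.** *Under Conditions 1–4, $N^{-1/3}\operatorname{Reg}_n(\hat w)\xrightarrow{p}C_0+C_1>0$, and*
$$N^{2/3}\left\{\frac{L_n(\hat w)}{\inf_{w\in H_n}L_n(w)}-1\right\}\xrightarrow{p}\frac{b\sin(\pi/b)}{\pi}\,(C_0+C_1).$$

**Proof.** See Appendix C. □

**Theorem 3.** *Assume Conditions 1–4.*

*(i) For either criterion, $N^{-1/3}\operatorname{Reg}_n(\hat w^G)\xrightarrow{p}C_0$.*

*(ii) If $\zeta_j\sim N(0,1)$, then for any weights $\check w\in H_n$ computed from the data and any $\varepsilon>0$,*
$$\mathbf P\{N^{-1/3}\operatorname{Reg}_n(\check w)\le C_0-\varepsilon\}\to0 .$$
*This holds even if $\check w$ uses $\alpha$, $b$, $c_0$ and the true covariance operator.*

**Proof.** See Appendix D. □

**Remark 1.** *The range in Theorem 1(ii) carries total weight $\gamma(t_1)-\gamma(t_2)+o_p(1)$, which can be made arbitrarily close to one. It holds of order $N$ candidates, of which only order $N^{1/3}$ are used. We do not count active models outside such ranges.*

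**Remark 2.** *We have $C_1>0$ whenever $\kappa\le11/3$. Grouping therefore strictly improves on ordinary cross-validation for both fixed and Gaussian coefficients. The groups do not depend on $b$ or $c_0$.*

## 4. Examples

Let $\zeta_j\sim N(0,1)$, so that $v_\times=0$. Substituting $t^b$ as the variable of integration gives
$$C_0=\frac{3\mathsf k}{2^{5/3}b^{1/3}}\operatorname{Beta}\Big(\frac13+\frac1{3b},\frac43-\frac1{3b}\Big).$$
For the deviance criterion,
$$C_1=\frac{\mathsf k}{2b^{1/3}}\operatorname{Beta}\Big(1+\frac1{3b},\frac23-\frac1{3b}\Big).$$
At $b=6$ these are about $2.50$ and $0.91$. They do not depend on the link, and they apply in particular to jackknife model averaging in Gaussian functional linear regression.

For the squared error criterion,
$$C_1=\frac{\mathsf k}2\int_0^\infty\frac{\{D(2+\nu_1\omega)\}^{2/3}}{\omega}\,dt,$$
which increases strictly with $\nu_1$. Thus, for Gaussian coefficients and any nonlinear link, the deviance criterion has the smaller squared error regret. In logistic regression $\nu_1\to1/5$ as $\sigma\to\infty$. In Poisson regression $\nu_1=e^{\sigma^2}-1$, so the ratio of the two limiting regrets is unbounded in $\sigma$.

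## 5. Concluding Remarks

Under Conditions 1–4, cross-validation weights behave like an isotonic estimator. They follow a smooth profile by a staircase, and this costs a further $C_1N^{1/3}$ in regret. Equal weighting within groups removes that term, and for Gaussian coefficients no weights can do better.

The results are asymptotic, and we have not studied finite-sample accuracy. The proofs use Gaussian curves through rotation invariance. Non-Gaussian curves, non-canonical links, $b\le3$ and candidates of bounded size are not covered.

## Appendix A. Lemmas and Proofs

Conditions 1–4 are assumed throughout. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-k})$ for every $k$. Following Erdős et al. (2013), we write $x\prec x'$, or $x=O_\prec(x')$, if $|x|\le n^\varepsilon x'$ w.h.p. for every $\varepsilon>0$. Such bounds hold simultaneously over polynomially many indices. Bounds involving $w$ are deduced from them deterministically, and so hold for all $w$ at once.

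The symbol $\delta$ stands for $n^{-c}$, where $c>0$ may decrease from line to line. Put $h=p/n$ and $R_m=m+nm^{1-b}$. For $p_0\le m\le p$,
$$p^{3/2}/\sqrt n\le\delta,\qquad n^{-1/6}\le\delta p^{-1/2},\qquad mR_m/n\le\delta. \tag{A1}$$
For $m<l$, a sum over $l<j\le m$ means minus the sum over $m<j\le l$.

Let $\vartheta_j=\sqrt{\lambda_j}\beta_j$, $J=\lceil n^{1/(4b)}\rceil$ and $\sigma_J^2=\sum_{j\le J}\vartheta_j^2$. Since $\sigma_J\to\sigma\in(0,\infty)$ almost surely, we may work on the event $C^{-1}\le\sigma_J\le C$. Also $\sigma^2-\sigma_J^2\prec J^{1-b}\le n^{-1/6}$.

In the appendices, $N$ and $\nu_q$ are computed from $\sigma_J$ in place of $\sigma$, while the $I_k$ keep their meaning. The relative change is $O_\prec(n^{-1/6})=o_p(N^{-1/3})$ and does not affect the theorems. Given $\zeta_1,\dots,\zeta_J$, the numbers $N$ and $\nu_q$ are now fixed, and the remaining $\zeta_j$ are still i.i.d. Note that $J\asymp N^{1/4}$.

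Write $e=y-\mu$, $W=\operatorname{diag}\{g'(\eta_i)\}$, $K=W^{q+1}$ and $f=W^qe$. W.h.p. $\|\eta\|_\infty\le(\log n)^{2/3}$. By Condition 1, $1/g'$ and all derivatives of $g$ are $\prec1$ within bounded distance of the $\eta_i$, and so are the conditional moments of the $e_i$. Rosenthal's inequality gives
$$x^Te\prec\|x\|,\qquad x^Tf\prec\|x\| \tag{A2}$$
for any vector $x$ determined by $\beta$ and the curves.

Let $z_j=(z_{ij})_{i\le n}$ and $\hat z_j=(n\hat\lambda_j)^{-1/2}(\langle X_i-\bar X,\hat\rho_j\rangle)_{i\le n}$, with $\langle\hat\rho_j,\rho_j\rangle\ge0$. The $\hat z_j$, $j<n$, form an orthonormal basis of $\mathbf 1^\perp$. Let $P_m$ project onto $V_m=\operatorname{span}(\mathbf 1,\hat z_1,\dots,\hat z_m)$, and let $P_F$ project onto $F=\operatorname{span}(\mathbf 1,\eta)$. Put $\eta_m^\perp=\eta-P_m\eta$.

**Lemma A1.** *For $j,m\le p$,*
$$\|\hat z_j-z_j/\sqrt n\|\prec j/\sqrt n,\qquad \hat z_j^T\eta-\sqrt n\vartheta_j\prec j^{1-b/2}+j^{-a},$$
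$$\|\eta_m^\perp\|^2\prec nm^{1-b}+m^{(4-b)_+}\le R_m .$$

**Proof.** We use relative perturbation, as in Jirak and Wahl (2023). Let $l_k=\log(ek)$ and
$$x=\sup_{k,k'}\frac{|\langle\rho_k,(\hat\Gamma-\Gamma)\rho_{k'}\rangle|}{l_kl_{k'}\sqrt{\lambda_k\lambda_{k'}}},$$
where $\Gamma$ is the covariance operator. Bernstein's inequality and a union bound give $x\prec n^{-1/2}$. Likewise $\sup_k|\zeta_k|/l_k\prec1$ and $\sup_k\|z_k\|/l_k\prec\sqrt n$. By Condition 2, the spectral gap at $\lambda_j$ is at least $c\lambda_j/j$, and
$$\sum_{k\ne j}\frac{l_k^2\lambda_k}{|\lambda_j-\lambda_k|}\le Cjl_j^3 .$$

Let $(\lambda,\sum_kc_k\rho_k)$ be a normalized eigenpair of $\Gamma+s(\hat\Gamma-\Gamma)$, $0\le s\le1$, with $\lambda$ within half a gap of $\lambda_j$. With $\Theta=\sum_kl_k\sqrt{\lambda_k}|c_k|$, the eigenvalue equation gives
$$|\lambda-\lambda_k||c_k|\le xl_k\sqrt{\lambda_k}\,\Theta .$$
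The terms $k\ne j$ therefore contribute at most $Cxjl_j^3\Theta\le\Theta/2$ to $\Theta$. Hence $\Theta\le2l_j\sqrt{\lambda_j}|c_j|$. Taking $k=j$ gives $|\lambda-\lambda_j|\le2xl_j^2\lambda_j$, which is strictly less than half a gap. By continuity in $s$, these bounds apply to $(\hat\lambda_j,\hat\rho_j)$. Thus, uniformly in $k\ne j$,
$$\frac{\hat\lambda_j}{\lambda_j}-1\prec n^{-1/2},\qquad c_k\prec\frac{l_k\sqrt{\lambda_j\lambda_k}}{\sqrt n\,|\lambda_j-\lambda_k|},\qquad 1-c_j\prec\frac{j^2}n .$$

The vector $\hat z_j$ is the centered version of $(n\hat\lambda_j)^{-1/2}\sum_k\sqrt{\lambda_k}c_kz_k$, so the first claim follows from the triangle inequality. Next, $\hat z_j^Tz_k=(n\hat\lambda_j/\lambda_k)^{1/2}c_k$ and $\eta=\alpha\mathbf 1+\sum_k\vartheta_kz_k$. The second claim follows because
$$\sum_{k\ne j}\frac{l_k^2k^{-b/2}\lambda_j}{|\lambda_j-\lambda_k|}\prec j^{1-b/2}+j^{-a},$$
as one sees by splitting the sum at $j/2$ and $2j$. The third follows from
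$$\|\eta_m^\perp\|\le\sum_{k\le m}|\vartheta_k|\,\|z_k-\sqrt n\hat z_k\|+\Big\|\sum_{k>m}\vartheta_kz_k\Big\| .\qquad\square$$

**Lemma A2.** *(i) $\max_i(P_m)_{ii}\prec m/n$ and $\|\eta_m^\perp\|_\infty\prec\sqrt{R_m/n}$.*

*(ii) Let $A$ be a diagonal matrix determined by $(\beta,\eta,y)$, with $\|A\|\prec1$ and $\operatorname{tr}A\prec\sqrt n$. Uniformly in $x,x'\in V_m+F$,*
$$x^TAx'=(P_Fx)^TA(P_Fx')+O_\prec\big(\sqrt{m/n}\,\|x\|\|x'\|\big). \tag{A3}$$

**Proof.** Let $O$ be orthogonal with $O\mathbf 1=\mathbf 1$. Replacing $X_i$ by $\sum_kO_{ik}X_k$ preserves $\hat\Gamma$ and the law of the curves, and sends $\hat z_j,\eta$ to $O\hat z_j,O\eta$. So $\hat z_j$ and $\eta_m^\perp/\|\eta_m^\perp\|$ are uniform on the unit sphere of $\mathbf 1^\perp$. This proves (i).

Given $(\beta,\eta,y)$, each $X_i$ is $(\eta_i-\alpha)$ times a fixed function, plus an i.i.d. centered Gaussian residual. The conditional law of the curves is therefore invariant under every $O$ that fixes $F$ pointwise. Hence $(V_m+F)\cap F^\perp$ is distributed as the column space of $\Xi=(\mathrm{Id}-P_F)\Xi_0$, where $\Xi_0$ is an independent $n\times m$ standard Gaussian matrix. The Hanson–Wright inequality and a $1/4$-net of the sphere give
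$$\|\Xi^T\Xi-n\,\mathrm{Id}\|+\|\Xi^TA\Xi\|\prec\sqrt{mn}.$$
Also $\|P_FA\Xi\|\prec\sqrt m$. This proves (ii). □

We apply (A3) to $A=W^k-I_k\mathrm{Id}$ and to $A_e=\operatorname{diag}\{e_ig''(\eta_i)\}$. For the latter, (A2) also gives $\|P_FA_eP_F\|\prec n^{-1/2}$.

Define $\phi\in F$ by requiring $e'=e-W\phi\perp F$. By (A2), $\|\phi\|\prec1$. Put
$$\mathbf a_m=P_me'/I_1-\eta_m^\perp,\qquad f'=(\mathrm{Id}-P_F)(f-K\phi).$$

**Lemma A3.** *W.h.p. all fits exist and are unique, and*
$$\hat\eta_m-\eta=\mathbf a_m+P_m\phi+r_m,\qquad \tilde\eta_m=\hat\eta_m+s_m,\qquad r_m\in V_m,$$
*where*
$$\|\mathbf a_m\|\prec\sqrt{R_m},\qquad \|r_m\|+\|P_F\mathbf a_m\|\prec R_m/\sqrt n,$$
$$\|\phi-P_m\phi\|+\|\hat\eta_m-\eta\|_\infty\prec\sqrt{R_m/n},\qquad \|s_m\|_\infty\prec m/n .$$
*Moreover, for a random $c_n$ that does not depend on $m$,*
$$f^Ts_m=c_n-mI_{q+1}/I_1+O_\prec\big(R_m\sqrt{m/n}\big). \tag{A4}$$

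**Proof.** By (A2) and Lemmas A1 and A2, $\|\mathbf a_m\|_\infty+\|P_m\phi\|_\infty\prec\sqrt{R_m/n}$. The centered version of $\eta$ has norm of order $\sqrt n$. So $P_m$ moves unit vectors of $F$ by $O_\prec(\sqrt{R_m/n})$. The bound on $P_F\mathbf a_m$ follows from $\mathbf 1^T\mathbf a_m=0$ and
$$\eta^T\mathbf a_m=-(\eta_m^\perp)^Te'/I_1-\|\eta_m^\perp\|^2 .$$

Put $x=\mathbf a_m+P_m\phi$, so that $\eta+x\in V_m$. Since $P_me'=I_1P_m\mathbf a_m$, the score at this point is
$$P_m\{y-g(\eta+x)\}=-P_m(W-I_1\mathrm{Id})\mathbf a_m+P_mW(\phi-P_m\phi)+O_\prec(\|x\|_\infty\|x\|).$$
By (A3) its norm is $\prec R_m/\sqrt n\le\delta\sqrt{n/m}$. The negative log-likelihood is convex on $V_m$. Within distance $n^{-\varepsilon}\sqrt{n/m}$ of $\eta+x$, every coordinate stays within 1 of $\eta$, so the Hessian there is at least $n^{-\varepsilon}\mathrm{Id}$. Hence the minimizer exists, is unique, and lies within $O_\prec(R_m/\sqrt n)$ of $\eta+x$. Lemma A2(i) and (A1) then bound $\|\hat\eta_m-\eta\|_\infty$.

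Deleting subject $i$ changes the Hessian by $O_\prec(m/n)$ and leaves a score of norm $\prec\sqrt{m/n}$ at $\hat\eta_m$. The same argument shows that the deleted fit is $\hat\eta_m+x'$ with $\|x'\|_\infty\prec m/n$. Subtracting the two score equations gives
$$P_m\bar Wx'=-\{y_i-g(\tilde\eta_{i,m})\}P_m\iota_i .$$
Here $\iota_i$ is the $i$th coordinate vector, and $\bar W$ is diagonal with $\bar W_{kk}/W_{kk}=1+O_\prec(\sqrt{R_m/n})$. With $Q=(P_mWP_m)^+$, we obtain
$$s_{m,i}=-Q_{ii}e_i+O_\prec\big((m/n)\sqrt{R_m/n}\big).$$
The conditional mean of $f_ie_i$ is $K_{ii}$. Rosenthal's inequality therefore gives $f^Ts_m=-\operatorname{tr}(QK)+O_\prec(m\sqrt{R_m/n})$.

Take orthonormal bases of $F$ and of $V_m\cap F^\perp$, and apply $P_m$ to obtain a basis of $V_m$. Let $W_F,K_F$ be the compressions of $W,K$ to $F$. By (A3), the forms $W$ and $K$ have matrices $\operatorname{diag}(W_F,I_1\mathrm{Id})$ and $\operatorname{diag}(K_F,I_{q+1}\mathrm{Id})$ in this basis, up to $O_\prec(\sqrt{R_m/n})$ in operator norm. Thus
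$$\operatorname{tr}(QK)=\operatorname{tr}(W_F^{-1}K_F)+(m-1)I_{q+1}/I_1+O_\prec(m\sqrt{R_m/n}).$$
Since $m\le R_m$, this proves (A4). □

We now pass to coordinates. Let
$$\hat\theta_j=\sqrt{I_1}\,\hat z_j^T\eta,\qquad \hat\xi_j=\frac{\hat z_j^Te'}{\sqrt{I_1}},\qquad \hat\chi_j=\frac{\sqrt{I_1}\,\hat z_j^Tf'}{I_{q+1}},\qquad \theta_j=(j/N)^{-b/2}\zeta_j .$$

**Lemma A4.** *On a suitable probability space there are independent $N(0,1)$ variables $\xi_j,\xi_j'$, independent of $\beta$, with the following property. Put $\chi_j=\xi_j+\sqrt{\nu_q}\,\xi_j'$. For $p_0<j\le p$,*
$$\hat\theta_j-\theta_j\prec\delta j^{-1/2}(1+|\theta_j|),\qquad |\hat\xi_j-\xi_j|+|\hat\chi_j-\chi_j|+\|P_F\hat z_j\|\prec\delta j^{-1/2}.$$

**Proof.** We have $\sqrt{nI_1}\,\vartheta_j=\theta_j\{1+O_\prec(n^{-1/6})\}$. Lemma A1, (A1) and $b>3$ give the bounds on $\hat\theta_j$ and $P_F\hat z_j$.

If $\nu_q=0$, then $q=0$ or $g$ is linear. In that case $\hat\chi_j=\hat\xi_j$, and the following argument is run with one column. Otherwise, the two columns $e'/\sqrt{I_1}$ and $\sqrt{I_1}f'/I_{q+1}$ lie in $F^\perp$ and are determined by $(\beta,\eta,y)$. Their Gram matrix is $n\Sigma_n$, where
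$$\Sigma_n=\Sigma+O_\prec(n^{-1/6}),\qquad\Sigma=\begin{pmatrix}1&1\\1&1+\nu_q\end{pmatrix}.$$

By the invariance in Lemma A2, we may generate the curves by applying an independent Haar rotation $O$ of $F^\perp$ to a preliminary sample with score vectors $z_j^0$. Then $\hat z_j=Oz_j^0$. The two columns, multiplied by $O^T$, can be represented as $\Xi(\Xi^T\Xi)^{-1/2}(n\Sigma_n)^{1/2}$. Here $\Xi=(\mathrm{Id}-P_F)\Xi_0$, and $\Xi_0$ is an $n\times2$ standard Gaussian matrix independent of $\beta$ and the preliminary sample.

Set $(\xi_j,\chi_j)=(z_j^0)^T\Xi_0\Sigma^{1/2}$. Given $\beta$, these pairs are i.i.d. $N(0,\Sigma)$. They differ from $(\hat\xi_j,\hat\chi_j)$ by $O_\prec(n^{-1/6}+\|P_F\hat z_j\|)$. □

From now on, sums over $j$ run over $p_0<j\le p$. Put $\omega_j=\omega(j/N)$, $\gamma_j^*=\gamma(j/N)$, $Z_j=\theta_j+\xi_j$ and
$$U_j^0=Z_j(\theta_j-\gamma_j^*Z_j),\qquad U_j=U_j^0+Z_j\chi_j-1=\frac{Z_j^2}{\omega_j}-1+\sqrt{\nu_q}\,\xi_j'Z_j .$$
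Given $\zeta_1,\dots,\zeta_J$, the pairs $(U_j,U_j^0)$, $j>J$, are independent and centered, with $L^k$ norms at most $C_k\sqrt{\omega_j}$. Direct calculation gives
$$\operatorname{Var}U_j=v(j/N),\qquad \operatorname{Var}U_j^0=v_0(j/N),\qquad \operatorname{Cov}(U_j,U_j^0)=v_\times(j/N).$$

Define $\hat Z_j=\hat\theta_j+\hat\xi_j$, $\hat U_j^0=\hat Z_j(\hat\theta_j-\gamma_j^*\hat Z_j)$ and $\hat U_j=\hat U_j^0+\hat Z_j\hat\chi_j-1$. Since $\theta_j-\gamma_j^*Z_j=\theta_j/\omega_j-\gamma_j^*\xi_j\prec1$, we have $|U_j|+|U_j^0|\prec1+|Z_j|$. Lemma A4 gives
$$|\hat Z_j-Z_j|+|\hat U_j-U_j|+|\hat U_j^0-U_j^0|\prec\delta j^{-1/2}(1+|Z_j|). \tag{A5}$$

The cumulative weights $\gamma_j(w)=\sum_{m\ge j}w_m$ range over all nonincreasing sequences in $[0,1]$. Let $w^*$ correspond to $(\gamma_j^*)$, and put
$$u_j=\gamma_j(w)-\gamma_j^*,\qquad \Delta=\Delta(w)=\sum_jZ_j^2u_j^2,$$
$$\mathcal A(w)=\Delta-2\sum_ju_jU_j,\qquad \mathcal A^0(w)=\Delta-2\sum_ju_jU_j^0 .$$

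**Lemma A5.** *For intervals $B\subset(p_0,p]$, with $\Omega(B)=\sum_{j\in B}\omega_j$,*
$$\Big|\sum_BU_j\Big|+\Big|\sum_BU_j^0\Big|\prec\sqrt{\Omega(B)},\qquad \sum_BZ_j^2\ge c\,\Omega(B)\ \text{ w.h.p. if }|B|\ge\log^2n. \tag{A6}$$
*For all $w\in H_n$, we have $\sum_ju_j^2\prec1+\Delta$ and $\Delta\prec\delta n$. Furthermore,*
$$\gamma_m(w)\prec(N/m)^b+\sqrt{\Delta/m}\quad(m\ge N), \tag{A7}$$
$$\sum_mw_m\sqrt{R_m}\prec\sqrt{N+\Delta},\qquad \sum_mw_mR_m\sqrt{m/n}\prec\delta(1+\sqrt\Delta). \tag{A8}$$

**Proof.** Both $U_j$ and $U_j^0$ have conditional mean $\gamma_j^*(\zeta_j^2-1)$ given $\beta$. Rosenthal's inequality bounds the conditionally centered parts, and also the means for $j>J$. For $j\le J$ the means are $\prec1$ and $\omega_j\ge J$, so the triangle inequality suffices.

The events $\{|\zeta_j|\ge\frac12,\ \xi_j\operatorname{sign}\zeta_j\ge\frac12\}$ are i.i.d. with positive probability, and each implies $Z_j^2\ge\omega_j/4$. Apply a binomial tail bound on blocks of length of order $\log^2n$, where $\omega_j$ is nearly constant. This completes (A6).

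On each such block, $\sum_Bu_j^2\le2|B|\{\min_Bu_j^2+(\operatorname{osc}_Bu)^2\}$, and the oscillations sum to at most 2. Hence $\sum u_j^2\prec1+\Delta$. Also $\Delta\le\sum Z_j^2\prec R_{p_0}+p$.

Monotonicity of $\gamma_j(w)$ and (A6) on $(m/2,m]$ give (A7). The same argument on $(m,2m]$ gives
$$\sum_{l\le m}w_l\prec m/R_m+\sqrt{\Delta/R_m}\qquad(m\le N).$$
Summing these bounds over dyadic ranges and using (A1) gives (A8). □

The next lemma is the reduction to isotonic regression.

**Lemma A6.** *(i) Uniformly in $w\in H_n$,*
$$\frac{I_1}{I_{q+1}}\{CV_q(w)-CV_q(w^*)\}=\mathcal A(w)+O_\prec\{\delta(1+\Delta)\},$$
$$\frac{I_1}{I_2}\{L_n(w)-L_n(w^*)\}=\mathcal A^0(w)+O_\prec\{\delta(1+\Delta)\}.$$
*Also $(I_1/I_2)L_n(w^*)/N\xrightarrow{p}\pi/\{b\sin(\pi/b)\}$.*

*(ii) Fix $C$. Uniformly in $w$ with $\Delta(w)\le N$ and in $N/C\le l<m\le CN$,*
$$\frac{I_1}{2I_{q+1}}\Big(\frac{\partial}{\partial w_m}-\frac{\partial}{\partial w_l}\Big)CV_q(w)=\sum_{l<j\le m}(Z_j^2u_j-U_j)+O_\prec\Big(\delta+\frac{m-l}{\sqrt N}\Big).$$

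**Proof.** (i) Put $E=N+\Delta$, and call a term *negligible* if it is $\prec\delta(1+\Delta)$. By (A1) and Lemma A5, $\sqrt hE$ and $E^{3/2}/\sqrt n$ are negligible. Let $\pi_m=P_m\phi-\phi$, and write $\mathbf a,r,\pi,s$ for the $w$-averages of $\mathbf a_m,r_m,\pi_m,s_m$. Then
$$d=\tilde\eta(w)-\eta=\mathbf a+\phi+r+\pi+s .$$
Lemma A3 and (A8) give
$$\|\mathbf a\|+\sqrt n\|d\|_\infty\prec\sqrt E,\quad \|s\|\prec\sqrt{hE},\quad \|\pi\|\prec\sqrt{E/n},\quad \|r\|+\|P_F\mathbf a\|\prec\delta(1+\sqrt\Delta).$$

Half the derivative of the $i$th summand of $CV_q$ with respect to $\tilde\eta_i$ is
$$\{g(\eta_i+d_i)-y_i\}g'(\eta_i+d_i)^q=(Kd-f-qA_ed)_i+O_\prec(d_i^2). \tag{A9}$$
Since $d-s\in V_p+F$, (A3) gives $d^TA_ed\prec\sqrt hE$. So $CV_q(w)$ equals $d^TKd-2f^Td$, up to a constant and negligible terms. We remove $s$, $\pi$ and $r$ from $d$ in turn.

- By (A4) and (A8), $s$ contributes $2(I_{q+1}/I_1)\sum_mw_mm$, a constant, and negligible terms.
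- The projection of $f$ on $V_p+F$ has norm $\prec\sqrt p$, so $\pi$ contributes $O_\prec(\sqrt hE)$.
- The coordinate of $\sqrt{I_1}\,\mathbf a$ along $\hat z_j$ is $\hat\xi_j$ for $j\le p_0$, $\gamma_j(w)\hat Z_j-\hat\theta_j$ for $p_0<j\le p$, and $-\hat\theta_j$ for $j>p$. Hence $\|P_m\mathbf a\|\prec\sqrt m+\sqrt\Delta$. By (A3), the same bound holds for $\|P_m\{K(\mathbf a+\phi)-f\}\|$. As $r_m\in V_m$, the contribution of $r$ is $\prec\|r\|^2+\sum_mw_mn^{-1/2}R_m(\sqrt m+\sqrt\Delta)$. This is negligible by (A8).

What remains is $\mathbf a^TK\mathbf a-2(f-K\phi)^T\mathbf a$ plus a constant. By (A3) and $\|P_F(f-K\phi)\|\prec1$, it differs negligibly from $I_{q+1}\|\mathbf a\|^2-2f'^T\mathbf a$. Since $\sum_mw_mm=p_0+\sum_j\gamma_j$, the normalized criterion is, up to a constant and negligible terms,
$$\sum_j\{(\gamma_j\hat Z_j-\hat\theta_j)^2-2\hat\chi_j(\gamma_j\hat Z_j-\hat\theta_j)+2\gamma_j\}.$$
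Subtracting its value at $w^*$ gives $\sum_j(\hat Z_j^2u_j^2-2u_j\hat U_j)$. The hats can be removed at negligible cost by (A5), Cauchy–Schwarz and $\sum u_j^2\prec1+\Delta$.

For the loss, repeat the argument with $K=W^2$, $f=s=0$ and no $A_e$ term. The term $\phi^TK\mathbf a$ is negligible by (A3). Thus $L_n(w)=\phi^TW^2\phi+I_2\|\mathbf a\|^2$ up to negligible terms, which gives the second expansion.

At $w^*$, the coordinates $j\le p_0$ contribute $O_\prec(p_0)$. Those beyond $p$ contribute $o_p(N)$, by Lemma A1 at $m=\lfloor Nn^c\rfloor\le p$ with $c$ small. The rest contribute $\{1+o_p(1)\}\sum_j\gamma_j^*$, because $\mathbf E(\gamma_j^*Z_j-\theta_j)^2=\gamma_j^*$ for $j>J$. Finally, $\int_0^\infty\gamma=\pi/\{b\sin(\pi/b)\}$.

(ii) Now $E\asymp N$. We take the inner product of (A9) with
$$\tilde\eta_m-\tilde\eta_l=x+(s_m-s_l)+x',\qquad x=\mathbf a_m-\mathbf a_l=I_1^{-1/2}\sum_{l<j\le m}\hat Z_j\hat z_j .$$
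Here $x'\in V_p+F$, $\|x\|\prec\sqrt N$, and $\|x'\|+\|P_Fx\|+\|s_m-s_l\|\prec N/\sqrt n$.

The remainder in (A9), the $A_e$ term and $x'$ each contribute $O_\prec(N\sqrt h)=O_\prec(\delta)$. By (A4), $s_m-s_l$ contributes $(m-l)I_{q+1}/I_1+O_\prec(\delta)$. It remains to evaluate $x^T(Kd-f)$, in which $s$ and $\pi$ contribute $O_\prec(N\sqrt h)$.

For $k\le l$ we have $r_k\perp x$, so (A3) gives $x^TKr_k\prec\sqrt{hN}\|r_k\|$. Moreover $\sum_kw_k\|r_k\|\prec\sqrt N$. For $k>l$ we have $x^TKr_k\prec p\sqrt{N/n}$. Hence $x^TKr\prec\delta$. One more use of (A3) gives
$$x^T(Kd-f)=I_{q+1}x^T\mathbf a-x^Tf'+O_\prec(\delta).$$
After normalization, the total is $\sum_{l<j\le m}(\hat Z_j^2u_j-\hat U_j)+O_\prec(\delta)$. Now apply (A5). □

**Lemma A7.** *Fix $s_1,s_2\in\mathbb R$, and let $\tilde U_j=s_1U_j+s_2U_j^0$ and $\tilde v=s_1^2v+2s_1s_2v_\times+s_2^2v_0$. Then*
$$N^{-1/3}\min_{w\in H_n}\Big\{\Delta-2\sum_ju_j\tilde U_j\Big\}=-\frac{3\mathsf k}2\int_0^\infty\frac{(D\tilde v)^{2/3}}{\omega}\,dt+o_p(1).$$

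**Proof.** Each term $Z_j^2u_j^2-2u_j\tilde U_j$ is at least $-O_\prec(1)$, and it is $O_\prec(1)$ when $\gamma_j=1$. Dropping the indices $j\le J$ therefore changes the minimum by $O_\prec(J)=o_p(N^{1/3})$. We drop them and condition on $\zeta_1,\dots,\zeta_J$.

For $x\in(0,1)$, let $m_x$ be the end of the initial segment $\{j:\gamma_j^*>x\}$, and put
$$\mathcal M(x)=\max_m\sum_{m_x<j\le m}\{\tilde U_j-Z_j^2(x-\gamma_j^*)\}\ge0 .$$
The $j$th term of the objective equals
$$2\int_0^1\{Z_j^2(x-\gamma_j^*)-\tilde U_j\}\,(1_{\gamma_j>x}-1_{\gamma_j^*>x})\,dx .$$
For each $x$, the set $\{j:\gamma_j>x\}$ is an initial segment. The expression in braces increases with $x$, so the smallest optimal segments are nested and define feasible weights. The minimum is therefore exactly $-2\int_0^1\mathcal M(x)\,dx$.

*An envelope.* Let $B_m$ be the set of indices between $m_x$ and $m$. Doob's inequality with sixth moments, applied on dyadic ranges of $\Omega(B_m)$, gives
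$$\mathbf P\Big[\max_m\Big\{\Big|\sum_{B_m}\tilde U_j\Big|-\varsigma\,\Omega(B_m)\Big\}>y\Big]\le C(\varsigma y)^{-3}\qquad(\varsigma,y>0). \tag{A10}$$
Write $x=\gamma(t)$, so that $\omega(t)=1/(1-x)$, and take $\varsigma\le x(1-x)/2$. At most $1+CN\varsigma/|\gamma'(t)|$ indices have $|\gamma_j^*-x|\le\varsigma$, and for them $\omega_j\asymp\omega(t)$. The other indices in $B_m$ form an interval. If it is shorter than $\log^2n$, its $\Omega$-mass is at most $C\omega(t)\log^2n$; otherwise (A6) applies. So, on the event in (A6),
$$\sum_{B_m}Z_j^2|x-\gamma_j^*|\ge c\varsigma\,\Omega(B_m)-C\log^2n-\frac{CN\varsigma^2\omega(t)}{|\gamma'(t)|}. \tag{A11}$$
Combine (A10) and (A11) and optimize over $\varsigma$. On this event, $\mathcal M(x)$ has $L^2$ norm at most
$$C\left\{\log^2n+\frac1{x(1-x)}+\Big(\frac{N\omega(t)}{|\gamma'(t)|}\Big)^{1/3}\right\}.$$
The last term is integrable in $x$, since $\int_0^\infty D^{2/3}\omega^{-1/3}dt<\infty$. Levels within $n^{-3}$ of 0 or 1 are negligible because $\mathcal M\prec n$. On the other levels, the first two terms integrate to $O(\log^2n)$. It therefore suffices to treat compact ranges of $t$, where $N^{-1/3}\mathcal M$ is bounded in $L^2$.

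*The limit.* Fix $t$. Take $\varsigma=c'TN^{-1/3}$ in (A10) and (A11), with $c'$ small. This shows that the maximum is attained within $TN^{2/3}$ of $m_x$, with limiting probability tending to one as $T\to\infty$. On that window, the invariance principle and the law of large numbers give
$$N^{-1/3}\mathcal M(\gamma(t))\Rightarrow\max_s\{\sqrt{\tilde v}\,\mathbb B(s)-Ds^2\}\overset d=\tilde v^{2/3}D^{-1/3}\mathbb M .$$
Distinct values of $t$ use disjoint windows and are asymptotically independent. After truncating the integrand, the variance of its integral thus tends to zero. The $L^2$ bound removes the truncation. So the integral converges to the integral of the limiting means. Since $|dx|=2D\omega^{-1}dt$ and $4\mathbf E\mathbb M=3\mathsf k/2$, the lemma follows. □

**Lemma A8.** *We have $\Delta(\hat w)=O_p(N^{1/3})$, $\mathcal A(\hat w)=\min\mathcal A+o_p(N^{1/3})$, and $N^{-1/3}\operatorname{Reg}_n(w^*)\xrightarrow{p}C_0$.*

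**Proof.** Apply Lemma A7 with $\tilde U=2U$ and with $\tilde U=2U^0$. Both $\mathcal A$ and $\mathcal A^0$ are at least $\Delta/2-O_p(N^{1/3})$, uniformly in $w$, and both vanish at $w^*$. By Lemma A6(i), the minimizers of $CV_q$, $L_n$, $\mathcal A$ and $\mathcal A^0$ all have $\Delta=O_p(N^{1/3})$. At these points the errors in Lemma A6(i) are $o_p(N^{1/3})$. The last claim now follows from Lemma A7 with $\tilde U=U^0$. □

## Appendix B. Proof of Theorem 1

We condition on $\zeta_1,\dots,\zeta_J$. We work on an event $\mathcal E$ on which $\Delta(\hat w)\le\sqrt N$ and the high-probability bounds used below hold. By Lemma A8, $\mathbf P(\mathcal E)\to1$. Expectations involving $\hat w$ are restricted to $\mathcal E$. All indices lie in $[N/C,CN]$ for a large fixed $C$.

Write $\hat\gamma_j=\gamma_j(\hat w)$, and call $m$ *active* if $\hat w_m>0$. Let $G_m$ be the normalized derivative of $CV_q$ with respect to $w_m$ at $\hat w$, minus the smallest such derivative. The Kuhn–Tucker conditions and Lemma A6(ii) give
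$$G_m\ge0,\qquad G_m=0\text{ if }m\text{ is active},$$
$$G_m-G_l=\sum_{l<j\le m}(Z_j^2u_j-U_j)+O_\prec\Big(\delta+\frac{|m-l|}{\sqrt N}\Big). \tag{A12}$$

We use the following theorem of Sakhanenko (1984). Suppose that independent centered variables satisfy $\lambda\mathbf E|U_j|^3e^{\lambda|U_j|}\le\mathbf EU_j^2$ for some $\lambda>0$. They can then be coupled with independent centered Gaussian variables of the same variances so that the largest difference $M$ of partial sums satisfies
$$\mathbf Ee^{c\lambda M}\le1+\lambda\Big(\sum_j\mathbf EU_j^2\Big)^{1/2},$$
with $c$ an absolute constant.

In our range the $U_j$ are uniformly sub-exponential, with variances bounded below. So there is a Brownian motion $\mathbb W$ such that the partial sums $S_m$ of the $U_j$ satisfy
$$S_m-S_l=\sum_{l<j\le m}\sqrt{v(j/N)}\,\{\mathbb W(j)-\mathbb W(j-1)\}+O_\prec(1). \tag{A13}$$

### Appendix B.1. The Local Limit

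Monotonicity, (A6) and $\Delta(\hat w)\le\sqrt N$ give $u_j\to0$ uniformly in our range. Hence every interval of length $\varepsilon N$ there contains an active model.

Given $j$, let $m\ge j$ be the next active model and let $l=j-\lceil N^{2/3}\rceil$. Then $G_m-G_l\le0$, and $u_i\ge\hat\gamma_j-\gamma_l^*$ for $l<i\le m$. By (A12) and (A6), $(\hat\gamma_j-\gamma_l^*)_+\prec N^{-1/3}$. The symmetric argument, using the preceding active model, gives the lower bound. Therefore
$$u_j\prec N^{-1/3},\qquad\text{and gaps between active models are }\prec N^{2/3}. \tag{A14}$$

Fix $t$. Put $m_t=\lfloor tN\rfloor$ and
$$Y(s)=\ell^{-1/2}\{\mathbb W(m_t+s\ell)-\mathbb W(m_t)\}-s^2 .$$
Let $\Lambda$ be the piecewise linear function whose value at $s=(m-m_t)/\ell$ is
$$(v\ell)^{-1/2}\Big[G_{m_t}+\omega(t)\sum_{m_t<j\le m}\{\hat\gamma_j-\gamma(t)\}\Big].$$
It is concave, and its vertices correspond exactly to the active models.

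Take $T=N^{1/100}$ and $|s|\le T$. In (A12), each of the following replacements costs $O_\prec(T^3)$:

- Replace $Z_j^2$ by $\omega(t)$. Use (A14) and summation by parts; the variation of $u$ on the window is $\prec TN^{-1/3}$.
- Replace $\omega(t)\sum_j\{\gamma(t)-\gamma_j^*\}$ by $D(s\ell)^2/N=\sqrt{v\ell}\,s^2$, by Taylor's formula.
- Replace $\sum_jU_j$ by $\sqrt v\,\{\mathbb W(m)-\mathbb W(m_t)\}$, by (A13).

With $\epsilon_n=N^{-1/7}$, it follows that $\Lambda\ge Y-\epsilon_n$ on $[-T,T]$, and that $\Lambda\le Y+\epsilon_n$ at its vertices there. The gaps between vertices are $\prec1$ for $\Lambda$, by (A14), and for $\hat Y$, by the tail bound on $\mathbb V$. Compare each of the two concave functions with the linear pieces of the other. This yields
$$\sup_{|s|\le T/2}|\Lambda(s)-\hat Y(s)|\le\epsilon_n. \tag{A15}$$

Uniform convergence of concave functions implies convergence of slopes at points of differentiability. A fixed $s$ is almost surely not a vertex of $\hat Y$. The slope of $\Lambda$ is $\omega\sqrt{\ell/v}\,\{\hat\gamma_j-\gamma(t)\}$, and $\sqrt{\ell/v}=\{N/(vD)\}^{1/3}$. This proves (i).

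### Appendix B.2. Close Active Models Are Rare

Let $\varrho=N^{-1/100}$ and $\varsigma=n^\varepsilon N^{-1/3}$, where $\varepsilon>0$ is chosen last and small. Suppose that $l$ and $m=l+k$ are both active, with $k\le\varrho\ell$. By (A12) and (A14):

- (a) $S_i-S_m\le\delta+\varsigma(i-m)$ for $m<i\le m+\ell$;
- (b) $S_i-S_l\le\delta+\varsigma(l-i)$ for $l-\ell\le i<l$;
- (c) $|S_m-S_l|\le\delta+\varsigma k$, and for $l<i<m$ both $S_i-S_l\le\delta+\varsigma(i-l)$ and $S_i-S_m\le\delta+\varsigma(m-i)$.

These events involve disjoint sets of $U_j$, so they are independent. The reflection formula gives
$$\mathbf P\Big[\max_{0\le s\le k}\{\mathbb B(s)-\varsigma s\}\le x\Big]\le Cx(k^{-1/2}+\varsigma).$$
With (A13) and a time change, this shows that (a) and (b) each have probability $\prec\varsigma$.

For (c), apply the same bound to the first and last thirds of $(l,m]$, noting that $\varsigma\le k^{-1/2}$. Apply the Berry–Esseen bound to the sum over the middle third. This gives
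$$\mathbf P(\mathrm c)\prec k^{-3/2}+\varsigma k^{-1/2}.$$
For small $k$ we use a second bound. Given $\zeta_m$ and $\xi_m'$, the variable $U_m$ is a quadratic in $\xi_m$ with leading coefficient $1/\omega_m\asymp1$. Hence $\mathbf P(\mathrm c)\le C\sqrt{\delta+\varsigma k}$.

Use the second bound for $k\le n^{c'}$ and the first for larger $k$, with $c'$ small. Then
$$\sum_{k\le\varrho\ell}\mathbf P(\mathrm c)\prec n^{c'}\sqrt{\delta+\varsigma n^{c'}}+n^{-c'/2}+n^\varepsilon\sqrt\varrho ,$$
which is at most a fixed negative power of $n$. Since $\ell\varsigma^2\asymp n^{2\varepsilon}$, the expected number of such pairs starting in a window of length $\ell$ tends to zero, uniformly in $t$.

### Appendix B.3. Counting

Let $\mathcal N_n(t)$ and $\mathcal N(t)$ be the numbers of vertices of $\Lambda$ and $\hat Y$ in $[0,1]$. We show that, uniformly on compact ranges of $t$,
$$\mathbf E\{|\mathcal N_n(t)-\mathcal N(t)|;\mathcal E\}\to0. \tag{A16}$$

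The law of $\hat Y$ does not depend on $n$ or $t$. By (A15), with probability tending to one each of its vertices in $(0,1)$ has its own nearby vertex of $\Lambda$. Since $\mathcal N$ is integrable, $\mathbf E(\mathcal N-\mathcal N_n)_+\to0$.

Conversely, $\hat Y-Y\le2\epsilon_n$ at every vertex of $\Lambda$ in $[0,1]$. Let $\mathcal B$ be the event that some $s\in[0,1]$ satisfies this inequality and is farther than $\varrho/3$ from all vertices of $\hat Y$. We bound $\mathbf P(\mathcal B)$.

W.h.p. the two vertices adjacent to $s$ lie in $[-\log n,\log n]$, and the slope between them is $O(\log n)$. Round this slope to $x\in\epsilon_n\mathbb Z$. At these three points, $Y(s)-xs$ is within $C\epsilon_n\log n$ of its maximum over $[-\log n,\log n]$. Two cells of a grid of mesh $\varrho/6$ separate the three points. The maxima over the three remaining pieces then agree to within $C\epsilon_n\log n$.

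Fix $x$ and the two cells, and condition on the Brownian increments outside the cells. Each of two independent $N(0,\varrho/6)$ increments must fall in an interval of length $C\epsilon_n\log n$. This has probability $\prec\epsilon_n^2/\varrho$. A union bound over $x$ and the cells gives $\mathbf P(\mathcal B)\prec\epsilon_n\varrho^{-3}$.

Delete each vertex of $\Lambda$ that is followed by another within distance $\varrho$. By Appendix B.2, the expected number deleted tends to zero. At most $1+1/\varrho$ vertices remain, so $\mathcal B$ contributes $O_\prec(\epsilon_n\varrho^{-4})\to0$ to their expected number. Outside $\mathcal B$, the remaining vertices map injectively to vertices of $\hat Y$ in $[-\varrho,1+\varrho]$. The two margins contain $2\varrho\mathsf k$ vertices on average. This proves (A16).

The variables $\mathcal N(t)$ are identically distributed with mean $\mathsf k$, and are asymptotically independent at distinct $t$. Truncation, a variance calculation and (A16) give
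$$N^{-1/3}\int_{t_1}^{t_2}\mathcal N_n(t)\frac{N}{\ell(t)}\,dt=\mathsf k\int_{t_1}^{t_2}\Big(\frac{D^2}v\Big)^{1/3}dt+o_p(1).$$
An active model away from the endpoints belongs to the window $[m_t,m_t+\ell(t)]$ for a set of $t$ of length $\{1+o(1)\}\ell/N$. It therefore contributes $1+o(1)$ to the integral on the left. Slightly enlarging and shrinking $[t_1,t_2]$ proves (ii). □

## Appendix C. Proof of Theorem 2

For $|s|<1$, Lemma A7 with $\tilde U=(U+sU^0)/(1+s)$ gives
$$N^{-1/3}\min_{H_n}(\mathcal A+s\mathcal A^0)=\Phi(s)+o_p(1),$$
where
$$\Phi(s)=-\frac{3\mathsf k}{2(1+s)^{1/3}}\int_0^\infty\frac{D^{2/3}(v+2sv_\times+s^2v_0)^{2/3}}{\omega}\,dt .$$
Near $s=0$, the derivative of the integrand is bounded by the integrable function $CD^{2/3}\omega^{-1/3}$. Differentiation gives $\Phi'(0)=C_1$.

By Lemma A8,
$$s\mathcal A^0(\hat w)\ge\min(\mathcal A+s\mathcal A^0)-\mathcal A(\hat w)=N^{1/3}\{\Phi(s)-\Phi(0)+o_p(1)\}.$$
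Letting $s\downarrow0$ and $s\uparrow0$ shows that $N^{-1/3}\mathcal A^0(\hat w)\xrightarrow{p}C_1$. Lemmas A6(i) and A8 now give both limits in the theorem.

For positivity, the coefficients of $\xi_j^2$ in $U_j$ and $U_j^0$ have opposite signs, so $v_\times<\sqrt{vv_0}$. By Young's inequality,
$$4v_\times v^{-1/3}<4v^{1/6}v_0^{1/2}\le v^{2/3}+3v_0^{2/3}.$$
The integrand of $C_0+C_1$ is therefore positive. □

## Appendix D. Proof of Theorem 3

### Appendix D.1. Grouped Weights

The cumulative weights of members of $H_n^G$ are the nonincreasing $[0,1]$-valued sequences on $(p_0,p]$ that are linear between consecutive group starting points. Let $w^\circ\in H_n^G$ interpolate $\gamma_j^*$ at those points, and put $u_j^\circ=\gamma_j(w^\circ)-\gamma_j^*$. Since $|\gamma''(t)|\le C\gamma(1-\gamma)/t^2$,
$$|u_j^\circ|\le Cj^{-2/5}\gamma_j^*(1-\gamma_j^*),\qquad \sum_j\omega_j(u_j^\circ)^2\le CN^{1/5}.$$
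Hence $\Delta(w^\circ)\prec N^{1/5}$. Rosenthal's inequality, with the terms $j\le J$ bounded one by one, gives $\sum_ju_j^\circ U_j\prec N^{1/4}$.

For $w\in H_n^G$, put $x_j=u_j-u_j^\circ$. On a group $B$ this sequence is linear. Its absolute value is therefore at least half its maximum on a quarter of $B$. Summation by parts and (A6) give
$$\sum_Bx_jU_j\prec\max_B|x_j|\sqrt{\Omega(B)}\prec\Big(\sum_BZ_j^2x_j^2\Big)^{1/2}.$$
The singleton $\{p\}$ contributes $O_\prec(1)$.

There are $O(N^{6/25})$ groups starting below $N^{6/5}$, and we sum over them by Cauchy–Schwarz. Beyond them, use summation by parts on dyadic ranges, with (A6) and (A7). A range starting at $m\ge N^{6/5}$ contributes
$$O_\prec\big\{\sqrt m(N/m)^b+\sqrt{\Delta(w)}+\sqrt{\Delta(w^\circ)}\big\},$$
and $\sqrt m(N/m)^b\le1$ because $b>3$. The same bounds hold for $U^0$. Thus, uniformly on $H_n^G$,
$$\Big|\sum_ju_jU_j\Big|+\Big|\sum_ju_jU_j^0\Big|\prec N^{1/4}+N^{1/8}\sqrt{\Delta(w)} .$$

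Since $CV_q(\hat w^G)\le CV_q(w^\circ)$, Lemma A6(i) gives $\Delta(\hat w^G)\prec N^{1/4}$. It then gives $L_n(\hat w^G)-L_n(w^*)\prec N^{1/4}$. Lemma A8 completes the proof of (i).

### Appendix D.2. The Lower Bound

We use the posterior information identity that underlies the van Trees inequality (Gill and Levit 1995). Let $B=(\max(J,p_0),p]$. Let $\mathcal F$ be generated by the data and the $\zeta_j$ with $j\notin B$. Then $N$ and $u_j=\gamma_j(\check w)-\gamma_j^*$ are $\mathcal F$-measurable. So are
$$\bar I=N^b/(nc_0^2),\qquad \check Z_j=\bar I^{1/2}\hat z_j^T\hat\eta_p .$$
By Lemmas A3 and A4, $\check Z_j-Z_j\prec\delta j^{-1/2}(1+|Z_j|)$.

Given $\mathcal F$, the log density of $(\zeta_j)_{j\in B}$ is
$$-\tfrac12\sum_B\zeta_j^2+\sum_i\{y_i\eta_i-\Psi(\eta_i)\}+\text{constant}.$$
Its partial derivatives are $\mathcal S_j=-\zeta_j+c_0j^{-b/2}z_j^Te$. Put
$$\mathcal T_j=\frac{(j/N)^{-b/2}}{\omega_j}\mathcal S_j=\gamma_j^*\frac{z_j^Te}{\sqrt{n\bar I}}-\frac{\theta_j}{\omega_j}.$$

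By Lemma A1 and (A2), $(z_j/\sqrt n-\hat z_j)^Te\prec j/\sqrt n$. By (A3), $\hat z_j^TW\phi\prec\|P_F\hat z_j\|+\sqrt h$. Lemma A4 and (A1) therefore give
$$\mathcal T_j=\gamma_j^*Z_j-\theta_j+O_\prec(\delta j^{-1/2}).$$
With $x_j=u_j\check Z_j$ and $\Delta=\Delta(\check w)$, it follows that
$$\sum_Bu_jU_j^0=-\sum_Bx_j\mathcal T_j+O_\prec\{\delta(1+\sqrt\Delta)\},\qquad \|x\|^2\prec1+\Delta .$$

The vector $x$ is $\mathcal F$-measurable. The conditional density has Gaussian tails, and $g,g'$ grow at most exponentially. Integration by parts thus gives
$$\mathbf E\Big\{\Big(\sum_Bx_j\mathcal T_j\Big)^2\Big|\mathcal F\Big\}=\sum_Bx_j^2\frac{\gamma_j^*}{\omega_j}+\frac1{n\bar I}\mathbf E\Big\{\Big\|W^{1/2}\sum_Bx_j\gamma_j^*z_j\Big\|^2\Big|\mathcal F\Big\}.$$
W.h.p. the matrix $(z_1,\dots,z_p)$ has norm at most $2\sqrt n$. The right side is then at most $C\|x\|^2\{1+\mathbf E(\|W\|\mid\mathcal F)\}$.

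Given the curves and the $\zeta_j$ with $j\notin B$, the $\eta_i$ are Gaussian. W.h.p. their means are $O((\log n)^{2/3})$ and their variances are at most one. Since $\|W\|\le Ce^{C\|\eta\|_\infty}$, Markov's inequality gives $\mathbf E(\|W\|\mid\mathcal F)=O_p(n^\varepsilon)$ for every $\varepsilon>0$. Therefore
$$\sum_Bu_jU_j^0=O_p\{n^\varepsilon(1+\sqrt\Delta)\}.$$

The indices $j\le J$ contribute $O_\prec(J+\sqrt{J\Delta})$ to $\sum_ju_jU_j^0$. By Lemma A6(i),
$$\frac{I_1}{I_2}\{L_n(\check w)-L_n(w^*)\}\ge\frac\Delta2-O_p(n^{2\varepsilon}J)\ge-o_p(N^{1/3}).$$
Lemma A8 completes the proof of (ii). □
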